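# A short proof of the Major Order Theorems for the 3-wise Kemeny problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For elections whose votes are complete strict rankings, the 3-wise Major Order Theorem of Phung and Hamel gives explicit inequalities that force one alternative to precede another in every 3-wise Kemeny median. We give a short self-contained proof of this theorem, of its iterated version and of its version with equality, all under the original hypotheses. The idea is to treat a set of alternatives as a single alternative, represented in each vote by that vote's favorite element. One identity about a single vote then replaces the expansions over orders of three and four alternatives in the original proof. Since the identity holds for sets of any size, it also gives a sufficient condition of the same kind for the $k$-wise Kemeny rule, for every $k\ge 2$.

**Keywords.** Kemeny problem, set-wise Kendall-tau distance, median permutation, Major Order Theorems.

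## 1 Introduction

An *election* consists of a finite set $C$ of alternatives and a finite multiset $V$ of *votes*. Each vote is a *ranking*, that is, a strict total order on $C$, and $x>y$ indicates that $x$ comes before $y$. Kemeny's rule [2] selects the rankings that agree with the votes on the largest number of pairs. The $k$-wise rule of Gilbert, Portoleau and Spanjaard [1] counts instead the agreements on the winners of all sets of at most $k$ alternatives. Its optimal rankings are the *$k$-wise medians*.

Finding a $k$-wise median is NP-hard [1], so it is useful to settle the order of some pairs in advance. The Major Order Theorem (MOT) of Milosz and Hamel [3] does this for $k=2$. Phung and Hamel [4] showed that MOT fails for $k=3$. Their central result is a replacement for it, called 3MOT, together with an iterated version and a version with equality [4, Theorems 14, 25 and 30]. Their later refinements [5, 6] concern the pairwise rule, and we know of no proof of 3MOT other than the original one.

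That proof compares a ranking in which $y>x$ with two competitors, one moving $y$ down and the other moving $x$ up. It computes the two differences of distances separately, each over five families of subsets. It then matches their sum with the hypotheses by expanding and cancelling counts of orders [4, Lemmas 16–19].

We keep the two competitors, since no single competitor chosen independently of the votes can work (Example 7). We replace the computation by two observations about a set $A$ containing neither $x$ nor $y$.

- In a vote, only the favorite element of $A$ matters. This gives an identity whose proof is the same for every size of $A$ (Lemma 5).
- In the three rankings being compared, $A$ has the same winner $z$. So only the order of the three letters $x,y,z$ has to be examined (Lemma 6).

The hypotheses of 3MOT can then be read off directly, and their coefficients have a simple meaning. Table 1 compares the two proofs.

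**Table 1.** The two proofs of 3MOT.

| Step | Phung and Hamel [4] | This paper |
|---|---|---|
| Effect of the two moves | Two formulas, each over five families of subsets | Three possible positions of one letter |
| Terms with four alternatives | Expansion into 32 counts, then cancellation | Lemma 5, with no expansion |
| Terms with three alternatives | A second expansion and cancellation | The same lemma |
| Range of the argument | $k=3$, with a separate computation for $k=2$ | Every $k\ge2$ |

The statements of Theorems 3, 8 and 9, the two competitors, formula (3.3) and the induction in Section 4 are due to Phung and Hamel. The cases $|A|=1,2$ of Lemma 5 are equivalent to identities that they obtain by expansion. Our contribution is the uniform argument and its consequence for general $k$ (Theorem 10). No result from the literature is used in the proofs.

## 2 Preliminaries

We write $a^+=\max(0,a)$, and $[E]$ is $1$ or $0$ according as the statement $E$ is true or false.

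### 2.1 The $k$-wise Kemeny rule

The *winner* of a nonempty set $T\subseteq C$ in a ranking $\pi$ is its first element, denoted $\operatorname{top}_T(\pi)$. Let $w(a,T)$ be the number of votes in which $a$ wins $T$. For $k\geq 2$, the $k$-wise Kendall-tau distance [1] from $\pi$ to $V$ is
$$
d^k_{KT}(\pi,V)=\sum_{v\in V}\ \sum_{2\le |T|\le k}[\operatorname{top}_T(\pi)\ne\operatorname{top}_T(v)].
$$
A $k$-wise median minimizes this distance. Equivalently, it maximizes the *score*
$$
F_k(\pi)=\sum_{2\le|T|\le k}w(\operatorname{top}_T(\pi),T).
$$

### 2.2 The classical Major Order Theorem

Let $n_{a_1\dots a_r}$ be the number of votes with $a_1>\dots>a_r$, and put $\delta_{xy}=n_{xy}-n_{yx}$. The classical theorem weighs this margin against the *interference* of the alternatives that voters place between $x$ and $y$.

**Theorem 1 (MOT, [3]).** *If $\delta_{xy}>\sum_{z\ne x,y}(n_{yzx}-n_{xzy})^+$, then $x>y$ in every 2-wise median.*

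Our proof extends this notion of interference from alternatives to sets.

## 3 The 3-wise Major Order Theorem

**Definition 2 ([4]).** For distinct alternatives $x,y,z,t$, put
$$
\begin{aligned}
P_{x,y,z}&=3n_{xzy}+n_{xyz}+n_{zxy}+n_{zyx}-4n_{yzx}-2n_{yxz},\\
Q_{x,y,z}&=n_{xyz}+n_{xzy}-n_{yxz}-n_{yzx},\\
R_{y,x,z,t}&=2n_{yztx}+2n_{yzxt}+n_{ytzx}+n_{ytxz},\\
S_{y,x,z,t}&=R_{y,x,z,t}-R_{x,y,z,t}.
\end{aligned}
$$

**Theorem 3 (3MOT).** *Let $x,y$ be alternatives with $\delta_{xy}>0$ such that*

*(i) $Q_{x,y,z}\ge0$ for every $z\ne x,y$;*

*(ii) $\displaystyle 2\delta_{xy}>\sum_{z\ne x,y}\Big(-P_{x,y,z}+\sum_{t\ne x,y,z}S_{y,x,z,t}^+\Big)^+$.*

*Then $x>y$ in every 3-wise median.*

The following count explains the coefficients in Definition 2.

**Definition 4.** Let $z\in A\subseteq C\setminus\{x,y\}$. The *interference* $I_{xy}(z,A)$ is the number of votes whose favorite element $u$ of $A$ satisfies $x>u>y$, where a vote counts twice if $u=z$.

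For $A=\{z,t\}$, the condition $x>u>y$ says that $x$ is first and $u$ is second among $x,y,z,t$. Thus
$$
I_{xy}(z,\{z\})=2n_{xzy},\qquad I_{xy}(z,\{z,t\})=R_{x,y,z,t}. \tag{3.1}
$$

**Lemma 5.** *Let $z\in A\subseteq C\setminus\{x,y\}$. For $c\in\{x,y\}$, put $g(c)=w(c,A\cup\{c\})-w(z,A\cup\{c\})$. Then*
$$
g(x)-g(y)=I_{xy}(z,A)-I_{yx}(z,A).
$$

*Proof.* Take a vote with favorite $u$ in $A$, and let $\varepsilon=[u=z]$. Its contribution to $g(c)$ is
$$
[c>u]-\varepsilon[u>c]=(1+\varepsilon)[c>u]-\varepsilon .
$$
Its contribution to $g(x)-g(y)$ is therefore $1+\varepsilon$ if $x>u>y$, is $-(1+\varepsilon)$ if $y>u>x$, and is $0$ otherwise. ∎

All three versions of 3MOT follow from the next estimate.

**Lemma 6.** *Consider the rankings*
$$
\pi\colon L>y>Z>x>B,\qquad \sigma_1\colon L>Z>x>y>B,\qquad \sigma_2\colon L>x>y>Z>B,
$$
*where $L,Z,B$ are possibly empty ordered blocks, and put $\Delta=F_3(\sigma_1)+F_3(\sigma_2)-2F_3(\pi)$. Let $X,Y\subseteq C\setminus\{x,y\}$ satisfy $Z\subseteq X$ and $Z\cup B\subseteq Y$. If $Q_{x,y,z}\ge0$ for every $z\in Y$, then*
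$$
\Delta\ \ge\ 2\delta_{xy}-\sum_{z\in X}\Big(-P_{x,y,z}+\sum_{t\in Y\setminus\{z\}}S_{y,x,z,t}^+\Big)^+. \tag{3.2}
$$

*Proof.* Only sets containing $x$ or $y$ can change winner. The set $\{x,y\}$ contributes $2\delta_{xy}$ to $\Delta$. Group the others by their part $A$ outside $\{x,y\}$, which has one or two elements. The group of $A$ consists of $A\cup\{x\}$, $A\cup\{y\}$ and, if $|A|=1$, the set $T=A\cup\{x,y\}$.

The three rankings give $A$ the same winner $z$, so the winners in this group depend only on the order of $x,y,z$:

| | $\pi$ | $\sigma_1$ | $\sigma_2$ |
|---|---|---|---|
| $z\in L$ | $zyx$ | $zxy$ | $zxy$ |
| $z\in B$ | $yxz$ | $xyz$ | $xyz$ |
| $z\in Z$ | $yzx$ | $zxy$ | $xyz$ |

If $z\in L$, no winner changes.

If $z\in B$, only $T$ changes winner. When present, it contributes $2w(x,T)-2w(y,T)=2Q_{x,y,z}$.

If $z\in Z$, then $A\cup\{y\}$ passes from $y$ to $z$ in $\sigma_1$ only, and $A\cup\{x\}$ passes from $z$ to $x$ in $\sigma_2$ only. By Lemma 5, these two sets contribute $I_{xy}(z,A)-I_{yx}(z,A)$. For $A=\{z,t\}$ this is $-S_{y,x,z,t}$, by (3.1). For $A=\{z\}$ the set $T$ adds $w(x,T)+w(z,T)-2w(y,T)$, and the total is
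$$
2(n_{xzy}-n_{yzx})+(n_{xyz}+n_{xzy})+(n_{zxy}+n_{zyx})-2(n_{yxz}+n_{yzx})=P_{x,y,z}.
$$

Summing over the groups gives
$$
\Delta=2\delta_{xy}+2\sum_{z\in B}Q_{x,y,z}-\sum_{z\in Z}\Big(-P_{x,y,z}+\sum_{\substack{t\in Z\cup B\\ z>t\text{ in }\pi}}S_{y,x,z,t}\Big). \tag{3.3}
$$
To obtain (3.2), drop the nonnegative terms $Q_{x,y,z}$, take positive parts, and enlarge the ranges of $z$ and $t$ to $X$ and $Y\setminus\{z\}$. ∎

*Proof of Theorem 3.* Let $\pi$ be any ranking with $y>x$, and apply Lemma 6 with $X=Y=C\setminus\{x,y\}$. Conditions (i) and (ii) give $\Delta>0$. Hence $\sigma_1$ or $\sigma_2$ has a higher score than $\pi$, and $\pi$ is not a median. ∎

**Example 7.** One fixed competitor is not enough. Let $C=\{x,y,z\}$ and $\pi=yzx$. Let $V_1$ consist of the single vote $xyz$, and let $V_2$ consist of the votes $xyz,zxy,zxy,yzx$. The triple $(\delta_{xy},Q_{x,y,z},P_{x,y,z})$ equals $(1,1,1)$ for $V_1$ and $(2,0,-1)$ for $V_2$, so Theorem 3 applies to both elections. The scores are as follows.

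| | $\pi=yzx$ | $\sigma_1=zxy$ | $\sigma_2=xyz$ | $xzy$ | $yxz$ | $zyx$ |
|---|---|---|---|---|---|---|
| $V_1$ | 1 | 1 | 4 | 3 | 2 | 0 |
| $V_2$ | 7 | 10 | 7 | 7 | 5 | 8 |

No ranking is strictly better than $\pi$ in both elections.

## 4 The iterated 3-wise Major Order Theorem

Pairs that have already been settled allow smaller sets $X$ and $Y$ in Lemma 6. Write $\overline U$ for the transitive closure of a set $U$ of ordered pairs.

**Theorem 8 (Iterated 3MOT).** *Put $U_{-1}=\varnothing$. For $i\ge0$ and distinct alternatives $x,y$, put*
$$
Y_i=\{z\ne x,y:(z,y)\notin\overline U_{i-1}\},\qquad X_i=\{z\in Y_i:(x,z)\notin\overline U_{i-1}\},
$$
*and let $(x,y)$ belong to $U_i$ exactly when*

*(i) $Q_{x,y,z}\ge0$ for every $z\in Y_i$;*

*(ii) $\displaystyle 2\delta_{xy}>\sum_{z\in X_i}\Big(-P_{x,y,z}+\sum_{t\in Y_i\setminus\{z\}}S_{y,x,z,t}^+\Big)^+$.*

*Then, for every $i\ge0$, we have $U_{i-1}\subseteq U_i$, and each $(x,y)\in\overline U_i$ satisfies $x>y$ in every 3-wise median.*

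*Proof.* Enlarging $U_{i-1}$ shrinks $X_i$ and $Y_i$, which weakens (i) and (ii). The inclusions therefore follow by induction from $U_{-1}\subseteq U_0$.

Assume that all medians respect the pairs in $\overline U_{i-1}$, which is vacuously true for $i=0$. Suppose that $(x,y)\in U_i$ and that $L>y>Z>x>B$ is a median. The assumption gives $Z\cup B\subseteq Y_i$ and $Z\subseteq X_i$. Lemma 6 then gives $\Delta>0$, a contradiction. Thus all medians respect $U_i$, and by transitivity they respect $\overline U_i$. ∎

## 5 The 3-wise Major Order Theorem with equality

**Theorem 9 (3MOTe).** *Let $x,y$ be distinct alternatives with $\delta_{xy}\ge0$. Assume condition (i) of Theorem 3, and condition (ii) with $\ge$ in place of $>$. Then $x>y$ in at least one 3-wise median.*

*Proof.* Take a median $\pi$. If $y>x$ in $\pi$, Lemma 6 with $X=Y=C\setminus\{x,y\}$ gives $\Delta\ge0$. Then $\sigma_1$ or $\sigma_2$ is also a median, and both place $x$ before $y$. ∎

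## 6 Concluding remarks on $k$-wise Kemeny schemes

Neither Lemma 5 nor the table in Lemma 6 depends on the size of $A$. The proof therefore extends to every $k$, a direction suggested in the introduction of [4].

Fix $k\ge2$ and distinct alternatives $x,y$. Below, $A$ ranges over the nonempty subsets of $C\setminus\{x,y\}$ with at most $k-1$ elements. For $z\in A$ and $T=A\cup\{x,y\}$, put
$$
G(z,A)=I_{xy}(z,A)-I_{yx}(z,A)+\big[|T|\le k\big]\big(w(x,T)+w(z,T)-2w(y,T)\big).
$$

**Theorem 10 ($k$MOT).** *Suppose that*

*(i) $w(x,T)\ge w(y,T)$ whenever $\{x,y\}\subseteq T\subseteq C$ and $3\le|T|\le k$;*

*(ii) $\displaystyle 2\delta_{xy}>\sum_{z\ne x,y}\Big(-G(z,\{z\})+\sum_{A\ni z,\ |A|\ge2}\big(-G(z,A)\big)^+\Big)^+$.*

*Then $x>y$ in every $k$-wise median.*

*Proof.* Let $\pi$ be a ranking with $y>x$, and define $\sigma_1,\sigma_2$ as in Lemma 6. Group the sets as in that proof, now including $T$ in the group of $A$ when $|T|\le k$. Let $z=\operatorname{top}_A(\pi)$. The group contributes $0$ if $z\in L$, a nonnegative amount by (i) if $z\in B$, and $G(z,A)$ by Lemma 5 if $z\in Z$. Hence
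$$
F_k(\sigma_1)+F_k(\sigma_2)-2F_k(\pi)\ \ge\ 2\delta_{xy}+\sum_{z\in Z}\ \sum_{A:\ \operatorname{top}_A(\pi)=z}G(z,A).
$$
Each inner sum includes $A=\{z\}$, so it is at least the negative of the summand indexed by $z$ in (ii). The right-hand side is therefore positive, and $\pi$ is not a median. ∎

For $k=2$, condition (i) is empty and $G(z,\{z\})=2(n_{xzy}-n_{yzx})$, so Theorem 10 is exactly MOT. For $k=3$, we have $G(z,\{z\})=P_{x,y,z}$ and $G(z,\{z,t\})=-S_{y,x,z,t}$, so it is exactly 3MOT. For each fixed $k$, there are $O(|C|^{k-1})$ sets $A$, so the conditions can be checked in polynomial time.
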